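# EXISTENCE OF INFORMATIVE ASYMPTOTICALLY UNBIASED ESTIMATORS IN SINGULAR PROBLEMS

Claude

*Autonomous unpublished manuscript*

Liu and Brown showed that no locally asymptotically unbiased and informative estimator attains the modulus rate when the Hellinger modulus $b(\varepsilon)$ is regularly varying with index in $(0,1)$. They remarked that some other singular problems escape this conclusion. We ask which ones do. Consider a real functional on a dominated family, i.i.d. observations, and a rate $r_n$ for which $nr_n^2$ is asymptotically nondecreasing. Such an estimator exists at a given distribution if and only if a Hellinger modulus for mixtures has a finite slope $\Lambda$. The least asymptotic variance is then $\Lambda^2r_n^2/4$, and a sample mean attains it. For an affine functional at an internal point of a convex family, $b$ alone decides existence at the modulus rate. If, in addition, $b$ has index one, a convolution theorem holds and the efficient limit is normal with variance $b^2(n^{-1/2})/4$. If the densities are also bounded below and relatively compact in the supremum norm, one estimator is efficient at all such points.

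*Key words and phrases.* Asymptotic unbiasedness, Hellinger modulus, singular problems, slow variation, convolution theorem.

## 1. Introduction

In a singular problem the functional changes faster than the Hellinger distance, and the rate $n^{-1/2}$ is lost. Liu and Brown [14] proved that bias is then unavoidable in two senses. Their finite sample theorem applies at every singular point. Their asymptotic theorem needs a further condition on the modulus, called infinitesimal irregularity, and a note to their Definition 2.6 points out that this condition cannot be omitted.

Several problems with the rate $(\log n/n)^{1/2}$ do behave as if they were regular. Analytic densities [7] and Wicksell's problem [6, 8] are examples; see also [13]. There one finds centered normal limits and exact efficiency bounds, each obtained by a calculation specific to the model. This suggests a question: *Which singular problems have informative asymptotically unbiased estimators, and how small can their variance be?*

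Section 2 gives the answer for real functionals on dominated families, at every rate that decreases no faster than $n^{-1/2}$ in the sense of (2.1). No convexity, differentiability or local asymptotic normality is assumed. The main step is that any asymptotically unbiased estimator can be replaced by a sample mean without increasing its variance.

Section 3 treats affine functionals on convex families. At an internal point, slow variation of $b(\varepsilon)/\varepsilon$ suffices to produce a Gaussian least favorable submodel, an efficient influence function and a convolution theorem. The classical efficiency theory thus extends to a class of singular problems that can be recognized from the modulus. Examples and earlier work are discussed in Section 4, and proofs are in Section 5.

## 2. General problems

Let $X_1,\dots,X_n$ be i.i.d. from $F\in\mathbf F$, and let $T$ be a real functional on $\mathbf F$. Estimators may be randomized. We use $H^2(F,G)=\int(\sqrt f-\sqrt g)^2$. Fix $F_0\in\mathbf F$ and put
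$$N(\varepsilon)=\{F\in\mathbf F:H(F,F_0)\le\varepsilon\},\qquad b(\varepsilon)=\sup_{F\in N(\varepsilon)}|T(F)-T(F_0)|.$$
The point $F_0$ is *singular* if $b(\varepsilon)/\varepsilon\to\infty$. The *modulus rate* is $b(n^{-1/2})$; whenever it is used, we assume it is positive and finite for large $n$. We say that $b$ has *index* $q$ if $b(a\varepsilon)/b(\varepsilon)\to a^q$ as $\varepsilon\to0$, for every $a>0$.

We consider rates $r_n>0$ such that
$$\limsup_{n\to\infty}\,r_{\lfloor n/K\rfloor}/r_n\le\sqrt K\qquad\text{for every positive integer }K.\tag{2.1}$$

NOTE. Condition (2.1) holds if $nr_n^2$ is nondecreasing. It also holds for the modulus rate at every singular point where $b$ has an index, since singularity forces $q\le1$. Infinitesimal irregularity in [14] means that $b$ has an index $q\in(0,1)$.

### 2.1. Asymptotic unbiasedness

Write $Z_{n,F}=(T_n-T(F))/r_n$, and let $l_M$ denote truncation to $[-M,M]$.

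DEFINITION 2.1. An estimator $T_n$ is *a-unbiased at $F_0$ with constant* $V<\infty$ if, for some $t>0$,
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{F\in N(t/\sqrt n)}|E_F\,l_M(Z_{n,F})|=0,\qquad
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{F\in N(t/\sqrt n)}E_F\,l_M^2(Z_{n,F})\le V.$$

In the terms of [14], $T_n$ is l-a-unbiased and l-a-informative, with $M_{F_0}=V$.

A *sample mean* is an estimator $c_n+n^{-1}\sum_i h_n(X_i)$. We shall be interested in sample means such that, for every $t>0$,
$$\sup_{F\in N(t/\sqrt n)}\Big|c_n+\int h_n\,dF-T(F)\Big|=o(r_n),\qquad
\sup_{F\in N(t/\sqrt n)}\int h_n^2\,dF\le(V+o(1))\,nr_n^2.\tag{2.2}$$
These are a-unbiased with constant $V$, because $|z-l_M(z)|\le z^2/M$.

DEFINITION 2.2. The *mixture modulus* $\bar b(\varepsilon,\delta)$ is the supremum of $|\sum_i(\lambda_i-\lambda_i')T(F_i)|$ over finite collections $F_i\in N(\delta)$ and probability vectors $\lambda,\lambda'$ such that $H(\sum\lambda_iF_i,\sum\lambda_i'F_i)\le\varepsilon$. Its *slope* is
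$$\Lambda=\sup_{a,t>0}\ \limsup_{n\to\infty}\frac{\bar b(a/\sqrt n,\,t/\sqrt n)}{a\,r_n}.$$

These are mixtures of laws of a single observation, and they need not belong to $\mathbf F$.

**THEOREM 1.** *Let the rate satisfy* (2.1).

(i) *If some estimator is a-unbiased at $F_0$ with constant $V$, then a sample mean satisfies* (2.2) *with the same $V$, and $V\ge\Lambda^2/4$.*

(ii) *If $\mathbf F$ is dominated and $\Lambda<\infty$, then a sample mean satisfies* (2.2) *with $V=\Lambda^2/4$.*

At the modulus rate we have $\Lambda\ge\kappa$, where
$$\kappa=\sup_{a>0}\ \limsup_{n\to\infty}\frac{b(a/\sqrt n)}{a\,b(1/\sqrt n)}\ \ge1.$$

**COROLLARY 1.** *Suppose the modulus rate satisfies* (2.1). *Every a-unbiased estimator at that rate has $V\ge\kappa^2/4\ge1/4$, and $V=1/4$ is possible only if $b$ has index one.*

An index $q<1$ gives $\kappa=\infty$. This recovers Theorem 2 of [14] for real functionals.

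### 2.2. Regularity

Instead of prescribing moments, one may ask for a limit law that is stable under local perturbations.

DEFINITION 2.3. An estimator $T_n$ is *regular at $F_0$* if there are $t>0$ and a probability law $\mathcal L$ such that $Z_{n,F_n}\Rightarrow\mathcal L$ under $F_n$, for every sequence $F_n\in N(t/\sqrt n)$.

No moments are required of $\mathcal L$.

**THEOREM 2.** *Let the rate satisfy* (2.1). *A regular estimator exists at $F_0$ if and only if some sample mean satisfies* (2.2) *with a finite $V$ and has $\sup_x|h_n(x)|=o(nr_n)$. In that case $\Lambda<\infty$, and there is a regular estimator with a centered normal limit.*

## 3. Convex problems

In this section $\mathbf F$ is convex, $T$ is affine, and $r_n=b(n^{-1/2})$. Condition (2.1) is not assumed.

DEFINITION 3.1. For $0<\rho\le1$, let $\mathbf F_\rho=\{F\in\mathbf F:F_0-\rho(F-F_0)\in\mathbf F\}$. The point $F_0$ is *internal* if $\mathbf F_\rho=\mathbf F$ for some $\rho$. It is *balanced* if, for some $\rho$, the modulus of $T$ over $\mathbf F_\rho$ is $(1+o(1))b(\varepsilon)$.

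Every internal point is balanced. At an internal point the obstruction in Corollary 1 is the only one.

**THEOREM 3.** *If $F_0$ is internal, the following are equivalent.*

(a) *An a-unbiased estimator exists at $F_0$.*

(b) $\kappa<\infty$.

(c) *Some sample mean has bias $o(r_n)$ and variance $O(r_n^2)$ uniformly over all of $\mathbf F$.*

When the index is one, unbiasedness costs nothing.

**THEOREM 4.** *Let $F_0$ be balanced, and let $b$ have index one.*

(i) *There is a sample mean $T_n^*$ that satisfies* (2.2) *with $V=1/4$ and is regular, for every $t$, with limit $\mathcal N(0,1/4)$.*

(ii) *The limit of every regular estimator has the form $\mathcal N(0,1/4)*\mathcal M$ for some probability law $\mathcal M$.*

(iii) *Every estimator, biased or not, satisfies*
$$\lim_{t\to\infty}\liminf_{n\to\infty}\sup_{F\in N(t/\sqrt n)}E_FZ_{n,F}^2\ge\tfrac14,$$
*and $T_n^*$ gives equality.*

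The estimators in Theorems 1, 2 and 4 depend on $F_0$, as an efficient influence function does. In Theorem 4 a compactness condition removes this dependence at internal points.

**THEOREM 5.** *Suppose that the members of $\mathbf F$ have densities, with respect to a probability measure $\mu$, that are bounded below by a positive constant and lie in a compact subset of $L^\infty(\mu)$. Then one sequence of estimators is regular with limit $\mathcal N(0,1/4)$, at the local modulus rate, at every internal point where the modulus has index one.*

## 4. Discussion

### 4.1. Examples

EXAMPLE 1 (Length-biased sampling). Let $\mu(dx)=2x\,dx$ on $[0,1]$, and fix $0<\beta\le1$. Let $\mathbf F$ consist of the $\mu$-densities $g$ with $1/2\le g\le2$ and $\beta$-Hölder constant at most 1. Let $T(F)=E_F(1/X)$. Any $g_0$ that satisfies the constraints strictly is internal. At such a point,
$$b^2(\varepsilon)\sim\frac{8g_0(0)}{1+\beta}\,\varepsilon^2\log\frac1\varepsilon.\tag{4.1}$$

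To see this, put $\delta=\varepsilon^{1/(1+\beta)}$. Let $h(x)=1/x$ for $x>\delta$ and $h(x)=2/\delta$ otherwise. Uniformly on $\mathbf F$,
$$T(F)=\int h\,dF+O(\varepsilon),\qquad\int h^2\,dF=2g(0)\log(1/\delta)+O(1).$$
By equicontinuity, $g(0)\to g_0(0)$ uniformly on $N(\varepsilon)$. Inequality (5.1) below gives the upper bound in (4.1).

For the lower bound, take $g=g_0+sw$, where $w$ is $\min(1/x,1/\delta)$ centered under $\mu$. The Hölder constant of $w$ is at most $1/\varepsilon$, so $g$ is eventually in the family when $s=o(\varepsilon)$. The functional changes by $(2+o(1))s\log(1/\delta)$, while $H^2\sim s^2\log(1/\delta)/(2g_0(0))$. Choosing $s$ to make $H=\varepsilon$ proves (4.1).

The problem is singular, and Theorems 4 and 5 apply. The efficient variance is $g_0(0)\log n/((1+\beta)n)$. The plain average of the $1/X_i$ is also asymptotically normal, by the criterion for the normal domain of attraction [4], but the variance of its limit is larger by the factor $1+\beta$.

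EXAMPLE 2 (The modulus does not decide in general). In Example 1, replace $T$ by $|T-T(F_0)|$. The modulus at $F_0$ is unchanged. For $\varepsilon=n^{-1/2}$, the densities $g_0\pm sw$ average to $g_0$, while their functional values average to $(1+o(1))r_n$. Hence $\Lambda=\infty$. At the modulus rate there is neither an a-unbiased nor a regular estimator.

EXAMPLE 3 (Unbiased but not regular). Let $\mathbf F$ be the distributions on the integers with $E_FX^2\le1$, let $T$ be the mean, and let $F_0$ be the point mass at zero. Here $b(\varepsilon)\sim\varepsilon$, and the average of the observations has $V=1$.

Put mass $k^{-2}$ on $\{-k,k\}$, with $k=\lceil\sqrt n\rceil$, and tilt it slightly away from an equal split. This shows that $\Lambda\ge2$, so the least constant is 1. Putting the whole mass at $k$ changes $T$ by $1/k$, but changes $\int h_n\,dF$ by $o(n^{-1/2})$ whenever $\sup|h_n|=o(\sqrt n)$. By Theorem 2, no estimator is regular. Thus the balance condition cannot be omitted from Theorem 4.

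Some restriction on the rate is also needed in Theorem 1. For $\theta^2$ in the family $\mathcal N(\theta,1)$, the estimator $\bar X^2-1/n$ is a-unbiased at $\theta=0$ with rate $1/n$. Yet the mixture of $\mathcal N(\pm\theta,1)$ is within Hellinger distance $O(\theta^2)$ of $\mathcal N(0,1)$, so $\Lambda=\infty$.

### 4.2. Relation to earlier work

Pfanzagl [16, 17] obtained nonexistence results related to those of [14], including results on locally uniform limit laws. Derumigny and Schmidt-Hieber [2] give general lower bounds for the bias–variance trade-off. These are necessary conditions. Theorem 1 supplies a condition that is also sufficient, together with the exact constant.

At the rate $n^{-1/2}$, van der Vaart [19] and Hirano and Porter [9] showed that regular or locally unbiased estimation forces differentiability. Their arguments work along differentiable paths. At a singular point there need be no derivative, and the functions $h_n$ of Theorems 1 and 2 take its place. We obtain them from Hoeffding's projection [10]. Recovering an influence function from an estimator, and using an estimated one after splitting the sample, are ideas found in Klaassen [12].

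For convex problems in Gaussian white noise, Donoho and Liu [3] and Low [15] express the optimal affine risk and the bias–variance trade-off through the modulus. Gaussian analogues of Theorem 3 and of the constant $1/4$ can be read from their results. With i.i.d. observations the local experiments need not be Gaussian, as Example 3 shows, and Theorem 4 derives the Gaussian behavior from the modulus. Inverse weighting, as in Example 1, is a known source of rates just slower than $n^{-1/2}$ [11].

Lemma 2 below is a duality argument in the tradition of Barankin [1]; compare [3, 18]. The proof of Theorem 4(i) adapts Fitzpatrick's argument [5] that a Lipschitz function is differentiable where a directional derivative attains its Lipschitz constant.

## 5. Proofs

Except in the proof of Theorem 5, we take $T(F_0)=0$. We write $E_0$ for $E_{F_0}$, $\|h\|_F$ for the $L^2(F)$ norm, and $\operatorname{sd}_F$ for standard deviation. For a signed measure $S$, let $\|S\|$ be its total variation norm. Put $\chi_R(S)=\|dS/dR\|_R$, with value $\infty$ unless $S\ll R$. The Cauchy–Schwarz and triangle inequalities give
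$$\Big|\int h\,d(F-G)\Big|\le(\|h\|_F+\|h\|_G)H(F,G),\qquad
\big|\|h\|_F-\|h\|_G\big|\le H(F,G)\sup|h|.\tag{5.1}$$
We also use $\|F^m-G^m\|\le2\sqrt m\,H(F,G)$.

**LEMMA 1.** *Let $W$ be a symmetric function of $m\ge2$ observations, with $|W|\le B$ and $E_0W^2\le s^2$. Put*
$$k(x)=\int W(x,x_2,\dots,x_m)\,dF_0^{m-1}-E_0W.$$
*If $\sqrt m\,H(F,F_0)\le a\le1$, then, with a universal constant $C$,*
$$\Big|E_FW-E_0W-m\int k\,dF\Big|\le C(a^2s+a^3B),\tag{5.2}$$
$$\sqrt m\operatorname{sd}_F(k)\le\operatorname{sd}_F(W)+C(as+a^2B).\tag{5.3}$$

PROOF. We split $F-F_0$ into a part that is small in $L^2$ and a part that is small in total variation. Let $d=\int(f-2f_0)_+$. Since $y^2-2\le2(y-1)^2$, we have $d\le2a^2/m$. Let $G$ be the probability measure with density
$$\min(f,2f_0)+df_0=(1+u)f_0,$$
and let $D=F-G$. The function $u$ is the centered version of $\min(f/f_0,2)$, and $(\min(y^2,2)-1)^2\le6(y-1)^2$ for $y\ge0$. Hence
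$$E_0u=0,\qquad mE_0u^2\le6a^2,\qquad m\|D\|\le4a^2.$$

Put $G_\theta=(1-\theta)G+\theta F$ and $g_P(x)=\int W(x,x_2,\dots,x_m)\,dP^{m-1}$. Since
$$\|G_\theta^{m-1}-F_0^{m-1}\|\le m\|D\|+(e^{6a^2}-1)^{1/2},$$
we obtain
$$\sup|g_{G_\theta}-g_{F_0}|\le CaB,\qquad0\le\theta\le1.\tag{5.4}$$

The terms in the expansion of $\prod_i(1+u(X_i))$ are orthogonal under $F_0^m$. Those of degree at least two have total norm at most $Ca^2$. Thus
$$E_GW-E_0W=m\int k\,dG+O(a^2s).$$
Since $D$ has total mass zero, (5.4) gives
$$E_FW-E_GW=m\int_0^1\!\!\int g_{G_\theta}\,dD\,d\theta=m\int k\,dD+O(a^3B).$$
Adding these equations proves (5.2).

For (5.3), write
$$\operatorname{sd}_F(k)\le\operatorname{sd}_F(g_F)+\operatorname{sd}_F(g_F-g_G)+\operatorname{sd}_F(g_G-g_{F_0}).\tag{5.5}$$
The projection inequality $m\operatorname{Var}_P(g_P)\le\operatorname{Var}_P(W)$ bounds the first term by $\operatorname{sd}_F(W)/\sqrt m$.

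For the second term, let $g_{\theta,y}(x)=\int W(x,y,x_3,\dots,x_m)\,dG_\theta^{m-2}$. Then
$$g_F-g_G=(m-1)\int_0^1\!\!\int g_{\theta,y}\,D(dy)\,d\theta.$$
With $y$ fixed, the projection inequality gives $\operatorname{Var}_{G_\theta}(g_{\theta,y})\le B^2/(m-1)$. Also $\operatorname{Var}_F\le\theta^{-1}\operatorname{Var}_{G_\theta}$, because $G_\theta\ge\theta F$. By Minkowski's inequality, the second term is at most $8a^2B/\sqrt m$.

For the third term, let $\phi=g_G-g_{F_0}$. If $E_0\psi=0$ and $E_0\psi^2=1$, then
$$m\int\psi\phi\,dF_0=E_0\Big[W\sum_{|I|\ge2}\ \sum_{i\in I}\psi(X_i)\prod_{j\in I\setminus\{i\}}u(X_j)\Big],$$
where $I$ ranges over subsets of $\{1,\dots,m\}$. Different subsets give orthogonal terms. The factor multiplying $W$ therefore has squared norm at most
$$\sum_{j\ge2}\binom mj j^2(6a^2/m)^{j-1}\le Cma^2.$$
It follows that $\operatorname{sd}_{F_0}(\phi)\le Cas/\sqrt m$. Finally, $f\le2f_0+(f-2f_0)_+$ and (5.4) give
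$$\operatorname{Var}_F(\phi)\le2\operatorname{Var}_{F_0}(\phi)+Cda^2B^2\le C(a^2s^2+a^4B^2)/m.$$
Substituting the three bounds in (5.5) proves (5.3). □

PROOF OF THEOREM 1(i). Fix $t>0$ and a large integer $K$. Put
$$m=\lfloor n/K\rfloor,\qquad a=t/\sqrt K,\qquad\tau(F)=T(F)/r_m.$$
Then $N(t/\sqrt n)\subset N(a/\sqrt m)$. Take $K$ so large that $a$ is smaller than both $1/4$ and the radius constant in Definition 2.1. The following bounds are uniform on $N(a/\sqrt m)$ for large $n$, with constants $C$ depending only on $V$.

Let $M_0=2\sqrt{V+1}$. Chebyshev's inequality gives $P_F(|Z_{m,F}|\ge M_0)\le1/4$. Probabilities under $F^m$ and $F_0^m$ differ by at most $1/4$, so the events $\{|Z_{m,F}|<M_0\}$ and $\{|Z_{m,F_0}|<M_0\}$ intersect. Hence $|\tau(F)|\le2M_0$.

Set $B=a^{-3/2}$ and $W=l_B(T_m/r_m)$. For $M\ge B+2M_0$ we have $W=l_B(Y)$, where $Y=l_M(Z_{m,F})+\tau(F)$. Choose $M$ so large that eventually $|E_FY-\tau(F)|\le1/B$. Truncation is 1-Lipschitz and $|Y-l_B(Y)|\le Y^2/B$, so
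$$\operatorname{Var}_FW\le V+o(1),\qquad|E_FW-\tau(F)|\le Ca^{3/2},\qquad E_0W^2\le V+1.$$
Averaging $W$ over the randomization and over permutations of the sample preserves these bounds. Lemma 1 now gives
$$\Big|m\int k\,dF-\tau(F)\Big|\le Ca^{3/2},\qquad\sqrt m\,\|k\|_F\le\sqrt V+Ca^{1/2}+o(1).$$
The second bound uses $\int k\,dF=O(1/m)$.

Take $h_n=mr_mk$ and $c_n=0$. By (2.1),
$$\Big|\int h_n\,dF-T(F)\Big|\le(Cta^{1/2}+o(1))r_n,\qquad
\|h_n\|_F\le(\sqrt V+Ca^{1/2}+o(1))\sqrt n\,r_n.$$
For each $t$, the terms involving $a$ vanish as $K\to\infty$. A diagonal choice gives (2.2).

Both bounds in (2.2) pass to finite mixtures, with $T$ replaced by its average. By (5.1), for all $a,t>0$,
$$\bar b(a/\sqrt n,t/\sqrt n)\le(2a\sqrt V+o(1))r_n.$$
Thus $\Lambda\le2\sqrt V$. □

NOTE. If (2.1) holds only with $A\sqrt K$ on the right, for a fixed $A$, the same proof gives (2.2) with $A^2V$ in place of $V$. In particular $\Lambda<\infty$.

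**LEMMA 2.** *Let $\mathbf A\subset\mathbf F$, and let $\mathbf G$ be a dominated family. Suppose that, for a fixed $C_0$, each $F\in\mathbf A$ satisfies $F\le C_0G$ for some $G\in\mathbf G$. Let $\eta,\sigma>0$, and suppose that*
$$\sum_i(\lambda_i-\lambda_i')T(F_i)\le\eta+\sigma\,\chi_R\Big(\sum_i(\lambda_i-\lambda_i')F_i\Big)\tag{5.6}$$
*for all finite collections $F_i\in\mathbf A$, all probability vectors $\lambda,\lambda'$, and all finite mixtures $R$ of $\mathbf G$. Then there are $c$ and $h$ with*
$$\sup_{F\in\mathbf A}\Big|c+\int h\,dF-T(F)\Big|\le\eta,\qquad\sup_{G\in\mathbf G}\|h\|_G\le\sigma.$$

PROOF. Take finitely many $F_i$ and $G_j$, including for each $i$ a $G_j$ with $F_i\le C_0G_j$. The set $\mathcal H=\{h:\max_j\|h\|_{G_j}\le\sigma\}$ is convex and weakly compact in $L^2(\sum G_j)$. Let $S=\sum(\lambda_i-\lambda_i')F_i$. Lagrange duality applies because $h=0$ is strictly feasible, and gives
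$$\max_{h\in\mathcal H}\int h\,dS=\inf_{\gamma>0,\,R}\Big\{\gamma\sigma^2+\frac{\chi_R^2(S)}{4\gamma}\Big\}=\sigma\inf_R\chi_R(S),$$
where $R$ ranges over mixtures of the $G_j$. By (5.6) and the minimax theorem, there is $h\in\mathcal H$ for which the numbers $T(F_i)-\int h\,dF_i$ differ by at most $\eta$. After truncating $h$ at $M=2C_0\sigma^2/\eta$, they differ by at most $2\eta$.

Let $\mu$ be a $\sigma$-finite measure dominating $\mathbf G$. Each of the constraints just obtained is weak-star closed in the ball of radius $M$ of $L^\infty(\mu)$. By compactness, one $h$ satisfies all of them. Take $c$ to be the midpoint of the range of $T(F)-\int h\,dF$ over $\mathbf A$. □

PROOF OF THEOREM 1(ii). Fix $t>0$, $\Lambda'>\Lambda$ and $0<\delta<1$. Put $a=\delta^2/(2\sqrt{1-\delta})$. Let $P,P',R$ be finite mixtures of $N(t/\sqrt n)$, and let $\Delta$ be the difference of the averages of $T$ attached to $P$ and $P'$. Suppose $x=\sqrt n\,\chi_R(P-P')$ is finite, and set $\theta=\delta^2/\max(x,\delta)\le\delta$.

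The mixtures $(1-\theta)R+\theta P$ and $(1-\theta)R+\theta P'$ are both at least $(1-\delta)R$. Their Hellinger distance is therefore at most
$$\frac{\theta\,\chi_R(P-P')}{2\sqrt{1-\delta}}\le\frac a{\sqrt n}.$$
For large $n$, uniformly in the mixtures, this gives $\theta\Delta\le\Lambda'ar_n$. Hence
$$\Delta\le\frac{\Lambda'r_n}{2\sqrt{1-\delta}}\,(\delta+x).$$
Apply Lemma 2 with $\mathbf A=\mathbf G=N(t/\sqrt n)$. A diagonal choice with $\delta\downarrow0$, $\Lambda'\downarrow\Lambda$ and $t\uparrow\infty$ gives (2.2) with $V=\Lambda^2/4$. □

PROOF OF COROLLARY 1. The first claim follows from $b(\varepsilon)\le\bar b(\varepsilon,\varepsilon)$. If $V=1/4$, then $\kappa=1$. Since $b$ is monotone, $\limsup_{\varepsilon\to0}b(a\varepsilon)/b(\varepsilon)\le a$ for all $a>0$. Applying this also to $1/a$ shows that $b$ has index one. □

PROOF OF THEOREM 2. Let $T_n$ be regular, and let $\varphi$ be the characteristic function of its limit. Choose $\zeta_0>0$ with $|\varphi|\ge1/2$ on $[-\zeta_0,\zeta_0]$. Define $m,a,\tau$ as in the proof of Theorem 1(i), with $a$ small. Uniformly in $F\in N(a/\sqrt m)$ and $|\zeta|\le\zeta_0$,
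$$E_Fe^{i\zeta T_m/r_m}=e^{i\zeta\tau(F)}\varphi(\zeta)+o(1).$$
The left side differs from its value at $F_0$ by at most $2a$. Thus eventually $|e^{i\zeta\tau(F)}-1|\le5a$ for all $|\zeta|\le\zeta_0$, which forces $\zeta_0|\tau(F)|\le8a$.

The statistic
$$W=\zeta_0^{-1}\operatorname{Im}\big\{e^{i\zeta_0T_m/r_m}/\varphi(\zeta_0)\big\}$$
is bounded by $B=2/\zeta_0$, and
$$E_FW=\zeta_0^{-1}\sin(\zeta_0\tau(F))+o(1)=\tau(F)+O(a^3)+o(1).$$
Average $W$ as before, apply Lemma 1 with $s=B$, and put $h_n=mr_mk$. The bias on $N(t/\sqrt n)$ is at most $(Cta+o(1))r_n$, and
$$\|h_n\|_F\le(B+Ca+o(1))\sqrt n\,r_n,\qquad\sup|h_n|\le(2B+o(1))\,nr_n/\sqrt K.$$
Here $B$ and $C$ do not depend on $t$ or $K$. A diagonal choice gives the required sample mean, and $\Lambda<\infty$ by Theorem 1(i).

Conversely, take such a sample mean. After enlarging $V$, we may assume $E_0h_n=0$. Put $v_n=E_0h_n^2/(nr_n^2)$. By (5.1), the variance of $Z_{n,F}$ under $F$ is $v_n+o(1)$, uniformly on each $N(t/\sqrt n)$. Its mean and its individual summands tend to zero uniformly. Add an independent normal variable with mean zero and variance $(V-v_n)_+r_n^2$ to the estimator. By Lindeberg's theorem, the result is regular with limit $\mathcal N(0,V)$. □

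PROOF OF THEOREM 3. Let
$$\omega(\varepsilon)=\sup\{|T(F)-T(G)|:F,G\in\mathbf F,\ H(F,G)\le\varepsilon\}.$$
Since $F_0$ is internal, every $F\in\mathbf F$ satisfies $F\le C_0F_0$, where $C_0=1+1/\rho$. Thus $\mathbf F$ is dominated. Moreover, for $F,G\in\mathbf F$,
$$\chi_{F_0}(F-G)\le2\sqrt{C_0}\,H(F,G),\qquad F_0+\theta(F-G)\in\mathbf F\quad(0\le\theta\le\rho/2).\tag{5.7}$$
Because $H(F_0+S,F_0)\le\chi_{F_0}(S)$, there is $c>0$ such that
$$c\,\theta\,\omega(\varepsilon)\le b(\theta\varepsilon),\qquad0<\theta\le1.$$
Consequently $b\le\omega\le b/c$, and (2.1) holds with $\sqrt K/c$ on the right.

The note after the proof of Theorem 1(i) shows that (a) implies (b). Under (b), $\limsup_n\omega(a/\sqrt n)/(ar_n)\le\kappa/c$ for every $a$. By convexity and affinity, $\omega$ is the mixture modulus of the whole family. The proof of Theorem 1(ii), with $\mathbf F$ in place of $N(t/\sqrt n)$, then gives (c). Finally, (c) implies (a) because $|z-l_M(z)|\le z^2/M$. □

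The next lemma constructs the Gaussian submodel. A distribution that is extremal at one scale may have a likelihood ratio far from one on a small set. Averaging over many scales removes this effect, and index one ensures that nothing is lost.

**LEMMA 3.** *Under the assumptions of Theorem 4, there are functions $u_n$ with*
$$E_0u_n=0,\qquad\sup|u_n|\to0,\qquad nE_0u_n^2\to4,$$
*such that, for each real $z$, $F_{n,z}=(1+zu_n)F_0$ eventually belongs to $\mathbf F$ and $T(F_{n,z})=(z+o(1))r_n$.*

PROOF. Fix $J$, and put $\varepsilon=n^{-1/2}$ and $\varepsilon_j=2^{J+j}\varepsilon$ for $1\le j\le J$. By balance and index one, there are $F_j=(1+\xi_j)^2F_0\in\mathbf F_\rho$, with $\xi_j\ge-1$, and signs $e_j$ such that
$$\|\xi_j\|_{F_0}\le\varepsilon_j,\qquad e_jT(F_j)=(1+o(1))(\varepsilon_j/\varepsilon)r_n.$$
Membership in $\mathbf F_\rho$ lets us choose $\xi_j^2\le C_0=1+1/\rho$ everywhere. Define
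$$u=\frac1J\sum_{j=1}^Je_j\frac{\varepsilon}{\varepsilon_j}(2\xi_j+\xi_j^2).$$
Then $E_0u=0$ and $\sup|u|\le C_02^{-J}$. For $|z|\le\rho2^J$, the measure $(1+zu)F_0$ is an average of members of $\mathbf F$, and its functional value is $(z+o(1))r_n$.

Since $E_0\xi_i^2\xi_j^2\le C_0\min(\varepsilon_i,\varepsilon_j)^2$,
$$\Big\|\frac1J\sum_j\frac{\xi_j^2}{\varepsilon_j}\Big\|_{F_0}^2\le\frac{C_0}{J^2}\sum_{i,j}2^{-|i-j|}\le\frac{3C_0}J.$$
Therefore $\|u\|_{F_0}\le\varepsilon(2+\sqrt{3C_0/J})$. Letting $J$ increase slowly with $n$ gives every assertion except the lower bound on $nE_0u_n^2$. That bound follows from index one, since $H(F_{n,1},F_0)\sim\|u_n\|_{F_0}/2$ and $T(F_{n,1})\sim r_n$. □

PROOF OF THEOREM 4. Put
$$h_n^*=nr_nu_n/4,\qquad T_n^*=T(F_0)+n^{-1}\sum_ih_n^*(X_i).$$
We first bound the bias. Take any $F_n\in N(t/\sqrt n)$, and write $\tau_n=T(F_n)/r_n$ and $\alpha_n=\int h_n^*\,dF_n/r_n$. These sequences are bounded, by index one and (5.1) respectively. We must show that $\tau_n-\alpha_n\to0$.

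Let $\psi(w)=(\sqrt{1+w}-1)^2$. For $w\ge-1/2$ and $|y|\le1/4$,
$$|\psi'(w)-w/2|\le C\psi(w),\qquad\psi''(w+y)\le\tfrac12+C\big(\sqrt{\psi(w)}+|y|\big).$$
Taylor's formula gives
$$\psi(w+y)\le\psi(w)+\tfrac12wy+\tfrac14y^2+C|y|\big(\psi(w)+y^2\big).\tag{5.8}$$

Fix a real $z$, and let $G_n=(F_n+F_{n,z})/2\in\mathbf F$. Integrate (5.8) under $F_0$, with $w=(f_n/f_0-1)/2$ and $y=zu_n/2$. The part of $F_n$ singular to $F_0$ has mass at most $t^2/n$, and $\sup|u_n|\to0$. We obtain
$$H^2(G_n,F_0)\le H^2\Big(\frac{F_n+F_0}2,F_0\Big)+\frac z8\int u_n\,dF_n+\frac{z^2}{16}E_0u_n^2+o(1/n).$$
Hence
$$4nH^2(G_n,F_0)\le4t^2+2z\alpha_n+z^2+o(1).$$

On the other hand, $2T(G_n)/r_n=\tau_n+z+o(1)$. By monotonicity, $b(x/\sqrt n)/r_n\to x$ uniformly for bounded $x\ge0$. The inequality $|T(G_n)|\le b(H(G_n,F_0))$ therefore yields
$$(\tau_n+z)^2\le4t^2+2z\alpha_n+z^2+o(1).$$
Thus $2z(\tau_n-\alpha_n)\le4t^2+o(1)$. Letting $z\to\pm\infty$ after $n\to\infty$ proves that $\tau_n-\alpha_n\to0$.

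Also $\sup|h_n^*|=o(nr_n)$, and (5.1) gives $\|h_n^*\|_{F_n}^2\sim nr_n^2/4$. This proves (2.2), and Lindeberg's theorem completes (i).

Let $S_n=\sum_iu_n(X_i)$. Under $F_0$,
$$S_n\Rightarrow\mathcal N(0,4),\qquad\log\frac{dF_{n,z}^n}{dF_0^n}=zS_n-2z^2+o_P(1),\tag{5.9}$$
and $\sqrt n\,H(F_{n,z},F_0)\to|z|$. Part (ii) now follows by the usual proof of Hájek's convolution theorem. For a regular estimator, take a subsequence along which $(Z_{n,F_0},S_n)\Rightarrow(Z,S)$. By Le Cam's third lemma, the characteristic function of its limit satisfies
$$\varphi(\zeta)=E\exp\{i\zeta(Z-z)+zS-2z^2\}$$
for all small real $z$. The right side is entire in $z$. Setting $z=-i\zeta/4$ gives $\varphi(\zeta)=e^{-\zeta^2/8}Ee^{i\zeta(Z-S/4)}$, which is (ii).

For (iii) we use the local asymptotic minimax theorem ([20], Theorem 3.11.5). In a locally asymptotically normal sequence with parameter $z\in\mathbb R$ and information $I$, it bounds the local asymptotic minimax squared error below by $1/I$, for any normalized target converging to $z$. Here (5.9) has $I=4$ and $T(F_{n,z})/r_n\to z$. Equality for $T_n^*$ follows from (2.2). □

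PROOF OF THEOREM 5. Let $\mathbf F^*$ be the set of internal points at which the modulus has index one; we may assume it is nonempty. For $G\in\mathbf F^*$, write $r_{n,G}$ for the modulus rate and $h^*_{n,G}$ for the function in the preceding proof. The proof of Theorem 3 shows that $r_{n,G}\asymp\omega_n$, where $\omega_n=\omega(n^{-1/2})$.

We first construct, for each $G\in\mathbf F^*$, a sample mean with kernel $h_{n,G}$ such that
$$\sup_{F\in\mathbf F}|\text{bias}|=o(\omega_n),\qquad\|h_{n,G}\|_G^2\le(1+o(1))\,nr_{n,G}^2/4.\tag{5.10}$$
Let $F,F'\in\mathbf F$, $x=\sqrt n\,\chi_G(F-F')$ and $\theta=\delta^2/\max(x,\delta)$, with $\delta$ small. By (5.7) at $G$, the distribution $G+\theta(F-F')$ belongs to $\mathbf F$. It is at least $(1-C_0\delta)G$, so its Hellinger distance from $G$ is at most $\delta^2/(2\sqrt{n(1-C_0\delta)})$. Index one gives, uniformly in $F,F'$,
$$|T(F)-T(F')|\le\frac{(1+o(1))r_{n,G}}{2\sqrt{1-C_0\delta}}(\delta+x).$$
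Lemma 2 with $\mathbf A=\mathbf F$ and $\mathbf G=\{G\}$, followed by $\delta\downarrow0$ diagonally, proves (5.10).

Next, consider any sample mean with kernel $h_n$ and uniform bias $o(\omega_n)$. With $u_n$ from Lemma 3 at $G$, we have $\int h_nu_n\,dG=(1+o(1))r_{n,G}$. Expanding the square gives
$$\|h_n-h^*_{n,G}\|_G^2=\|h_n\|_G^2-(1+o(1))\,nr_{n,G}^2/4.\tag{5.11}$$
In particular, $h_{n,G}$ has asymptotically minimal $L^2(G)$ norm among such kernels.

Choose $G_1,G_2,\dots$ dense in $\mathbf F^*$ for the $L^\infty(\mu)$ norm. Let $k_n\to\infty$ so slowly that the bias bound in (5.10) is uniform over $G_1,\dots,G_{k_n}$.

From the first $\lfloor\sqrt n\rfloor$ observations, form a density estimate $\hat f$ that is consistent in $L^\infty(\mu)$. To do so, take a dense sequence $\psi_1,\psi_2,\dots$ in the compact closure of the densities. The map $f\mapsto(\int\psi_jf\,d\mu)_j$ is continuous and injective on that closure, so its inverse is continuous. An approximate minimum distance fit to the empirical moments is therefore consistent.

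Let $\hat k\le k_n$ minimize $\int h_{n,G_k}^2\hat f\,d\mu$. Our estimator is the sample mean with index $\hat k$, computed from the remaining observations.

Fix $F_0\in\mathbf F^*$ and $\gamma>1$. Choose $j$ with $\gamma^{-1}\le dG_j/dF_0\le\gamma$. With probability tending to one,
$$\|h_{n,G_{\hat k}}\|_{F_0}^2\le\gamma^2\|h_{n,G_j}\|_{G_j}^2\le(\gamma^2+o(1))\|h_{n,F_0}\|_{G_j}^2\le(\gamma^3+o(1))\,\frac{nr_{n,F_0}^2}4.$$
Since $\gamma$ is arbitrary, (5.11) gives
$$\|h_{n,G_{\hat k}}-h^*_{n,F_0}\|_{F_0}^2=o_P(nr_{n,F_0}^2).$$
Conditioning on the preliminary sample shows that our estimator equals $T_n^*+o_P(r_{n,F_0})$ under $F_0$.

For $F_n\in N(t/\sqrt n)$, (5.7) gives $\chi_{F_0}^2(F_n-F_0)=O(1/n)$. Hence $F_n^n$ is contiguous to $F_0^n$, and the same approximation holds under $F_n$. Theorem 4(i) completes the proof. □

## References

[1] BARANKIN, E. W. (1949). Locally best unbiased estimates. *Ann. Math. Statist.* **20** 477–501.

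[2] DERUMIGNY, A. and SCHMIDT-HIEBER, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51** 1510–1533.

[3] DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence, II and III. *Ann. Statist.* **19** 633–667, 668–701.

[4] FELLER, W. (1971). *An Introduction to Probability Theory and Its Applications* **2**, 2nd ed. Wiley, New York.

[5] FITZPATRICK, S. (1984). Differentiation of real-valued functions and continuity of metric projections. *Proc. Amer. Math. Soc.* **91** 544–548.

[6] GILI, F., JONGBLOED, G. and VAN DER VAART, A. (2024). Adaptive and efficient isotonic estimation in Wicksell's problem. *J. Nonparametr. Stat.*

[7] GOLUBEV, G. K. and LEVIT, B. Y. (1996). Asymptotically efficient estimation for analytic distributions. *Math. Methods Statist.* **5** 357–368.

[8] GROENEBOOM, P. and JONGBLOED, G. (1995). Isotonic estimation and rates of convergence in Wicksell's problem. *Ann. Statist.* **23** 1518–1542.

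[9] HIRANO, K. and PORTER, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* **80** 1769–1790.

[10] HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

[11] KHAN, S. and TAMER, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* **78** 2021–2042.

[12] KLAASSEN, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. *Ann. Statist.* **15** 1548–1562.

[13] LEVIT, B. Y. (1990). Approximately integrable linear statistical models in nonparametric estimation. Technical Report 90-37C, Dept. Statistics, Purdue Univ.

[14] LIU, R. C. and BROWN, L. D. (1993). Nonexistence of informative unbiased estimators in singular problems. *Ann. Statist.* **21** 1–13.

[15] LOW, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* **23** 824–835.

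[16] PFANZAGL, J. (2000). On local uniformity for estimators and confidence limits. *J. Statist. Plann. Inference* **84** 27–53.

[17] PFANZAGL, J. (2001). A nonparametric asymptotic version of the Cramér–Rao bound. In *State of the Art in Probability and Statistics*. IMS Lecture Notes Monogr. Ser. **36** 499–517.

[18] POLYANSKIY, Y. and WU, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[19] VAN DER VAART, A. (1991). On differentiable functionals. *Ann. Statist.* **19** 178–204.

[20] VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
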